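# Trimming the features takes single neuron learning below the Rademacher rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reflectron of Boffi, Tu, and Slotine learns a single neuron with a known monotone $L$-Lipschitz activation. Its guarantee is governed by the Rademacher complexity $\mathcal R_n$ of the underlying linear class. We show that, after a label-free trimming of the features, the same iteration has excess risk
$$\min_{m\le n}\Big\{L^2\mathcal R_m^2+L\mathcal R_m\sqrt{m/n}\Big\}$$
up to logarithms of the dimension. The earlier rate corresponds to $m=n$. The bound is attained in polynomial time, for arbitrary bounded features and for every convex parameter set invariant under sign changes or, for matrices, under left and right orthogonal maps. In these geometries it matches, up to logarithms, every rate $n^{-\beta}$ with $\beta\le 1/2$ that any estimator can attain. For $\ell_q$ and Schatten-$q$ balls with $q>2$, it improves $n^{-1/q}$ to the dimension-free minimax rate $n^{-2/(q+2)}$, with no logarithmic loss.

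## 1 Introduction

Non-Euclidean gradient methods allow a learner to exploit what is known about its parameters and features. Generalized linear models (GLMs), or single neurons, are a basic test of how far this can go, because their square loss is already nonconvex. The GLM-tron of Kakade et al. (2011) learns them in Euclidean geometry. Boffi, Tu, and Slotine (2020) extended it to any strongly convex potential and called the resulting method the Reflectron.

Their main result (Theorem 3.1 in continuous time, Theorem 4.1 in discrete time) bounds the excess risk by a noise term plus a Rademacher complexity. Consider features in the unit $\ell_p$ ball and parameters in the dual $\ell_q$ ball. For $p\ge2$, their bound has order $n^{-1/2}$, which is optimal in high dimension. For $p<2$, the Rademacher complexity can be as large as $n^{-1/q}$. Entropy arguments then give the faster rate $n^{-2/(q+2)}$, but through estimators that search exponentially large nets.

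In this work, we close this gap by modifying the features. Large entries that appear in only a few examples allow the optimizer to fit noise. Keeping them has a cost that is linear in their effect on predictions, whereas removing them has a quadratic cost. In symmetric geometries, both costs turn out to be controlled by the Rademacher complexity at a *smaller* sample size.

**Outline of results.** We first analyze the Reflectron on arbitrarily trimmed features in continuous time (Theorem 3.1). Without trimming, this recovers the guarantee of Boffi et al. up to constants.

We then pass to discrete time and prove our main results, Theorems 4.2 and 4.3, which give the bound in the abstract. For vectors, it suffices to clip each coordinate at its $\lceil n/m\rceil$-th largest magnitude. For matrices, the trimming is found by semidefinite programming. Neither rule depends on the parameter set. The output is a single neuron acting on the original features, and the activation may have flat regions. For $\ell_q$ and Schatten-$q$ balls, the number of samples needed for excess risk $\varepsilon$ falls from $\varepsilon^{-q}$ to $\varepsilon^{-1-q/2}$.

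Finally, we compare our bound with the minimax risk of each individual geometry, and show that the projected iteration does not satisfy it without trimming.

### 1.1 Related work and significance

**Mirror descent for GLMs.** The GLM-tron descends a convex surrogate, the matching loss of Auer et al. (1996). Minimizing this surrogate over a convex set gives excess risk $O(L\mathcal R_n)$. For $q>2$, uniformly convex potentials likewise give $n^{-1/q}$ (Srebro et al., 2011). To our knowledge, this was the best dimension-free polynomial-time rate for general monotone Lipschitz activations. Vaškevičius et al. (2020) and Paik et al. (2025) give refined analyses of early-stopped mirror descent, with bounds comparable to those for explicit regularization.

**Efficient minimax estimation.** Empirical risk minimization can be suboptimal on large classes (Birgé and Massart, 1993), where estimators built from nets remain optimal (Yang and Barron, 1999; Rakhlin et al., 2017). Kur and Putterman (2022) closed this gap efficiently for convex regression.

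The closest work is by Neykov (2025, 2026a, 2026b). It gives efficient near-minimax estimators for the Gaussian sequence model and for linear regression, in particular over certain type-2 bodies and over symmetric norm balls. The type-2 theory includes $\ell_q$ balls, so we do not claim our exponent as new for linear regression on those balls. Our results cover nonlinear activations, need neither type 2 nor permutation invariance, and place no conditioning assumption on the features. Neykov (2025, Appendix G) also gives evidence that efficient minimax estimation is impossible without some structure on the parameter set.

**Trimming.** Trimming has been used for matrix completion (Keshavan et al., 2010) and heavy-tailed regression (Fan et al., 2021). Splitting independent variables into a bounded part and a nearly disjoint part is classical (Johnson and Schechtman, 1989), as are row and column decompositions of matrices (Lust-Piquard and Pisier, 1991). We borrow both ideas. Our contribution is the control of both parts by $\mathcal R_m$, and the learning guarantees that follow.

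## 2 Problem setting and background

We use the model of Kakade et al. (2011). The pairs $(x_i,y_i)_{i=1}^n$ are i.i.d. on $\mathcal X\times[0,1]$, where $\mathcal X\subset\mathbb R^d$ is compact, and $\mathbb E[y\mid x]=u(\langle\theta,x\rangle)$ for an unknown $\theta$. With $f_w(x)=u(\langle w,x\rangle)-u(\langle\theta,x\rangle)$, set
$$\varepsilon(w)=\mathbb E f_w(x)^2,\qquad \hat\varepsilon(w)=\frac1n\sum_i f_w(x_i)^2,\qquad \zeta=\max\{\varepsilon,\hat\varepsilon\}.$$

A *trimming rule* is a measurable map from $(x_1,\dots,x_n)\in\mathcal X^n$ to vectors $(\tilde x_1,\dots,\tilde x_n)$. It does not see the labels. It has *distortion at most $b$* on a set $\mathcal S$ if, for every input,
$$\sup_{w\in\mathcal S}\frac1n\sum_i\langle w,x_i-\tilde x_i\rangle^2\le b^2 .$$
With $U(s)=\int_0^s u$, define the matching loss and the noise vector on the trimmed data:
$$F(w)=\frac1n\sum_i\big[U(\langle w,\tilde x_i\rangle)-y_i\langle w,\tilde x_i\rangle\big],\qquad g=\frac1n\sum_i\big(y_i-u(\langle\theta,x_i\rangle)\big)\tilde x_i .$$
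Then $\nabla F$ is the GLM-tron direction for $(\tilde x_i,y_i)$. This is the Reflectron with weight $\xi\equiv1$, which requires no lower bound on $u'$. We use only this weight.

**Notation.** The $\epsilon_i$ are independent uniform signs, and $\lesssim$ hides absolute constants. We write $\|\cdot\|_{S_p}$ and $\|\cdot\|_{\rm op}$ for the Schatten and operator norms, and
$$\widehat{\mathcal R}(\mathcal S;z_1,\dots,z_N)=\mathbb E_\epsilon\sup_{w\in\mathcal S}\frac1N\sum_i\epsilon_i\langle w,z_i\rangle,\qquad \widetilde{\mathcal R}(\mathcal S)=\widehat{\mathcal R}(\mathcal S;\tilde x_1,\dots,\tilde x_n).$$

## 3 Continuous-time theory

The tradeoff is easiest to see for the unconstrained flow
$$\frac{d}{dt}\nabla\psi(w(t))=-\nabla F(w(t)),\qquad w(0)=\arg\min\psi. \tag{1}$$
Two assumptions are in force throughout the paper.

**Assumption 3.1.** The potential $\psi:\mathbb R^d\to\mathbb R$ is differentiable, has minimum $0$, and is $\sigma$-strongly convex for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We denote its Bregman divergence by $d_\psi$.

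**Assumption 3.2.** The learner knows $u:\mathbb R\to[0,1]$, which is nondecreasing and $L$-Lipschitz.

### 3.1 Statistical guarantees

**Theorem 3.1.** *Let $\mathcal S=\{w:d_\psi(\theta\|w)\le\psi(\theta)\}$, and let the rule have distortion at most $b$ on $\mathcal S$. With probability at least $1-\delta$, for every positive $\eta\ge\|g\|_*$ there is a time $t\le\sqrt{\sigma\psi(\theta)/(2\eta^2)}$ at which*
$$\zeta(w(t))\le 24L^2b^2+32L\eta\sqrt{\frac{2\psi(\theta)}{\sigma}}+8L\,\mathbb E\widetilde{\mathcal R}(\mathcal S)+\sqrt{\frac{8\log(1/\delta)}{n}} .$$

*Proof.* The first two steps hold for any compact $\mathcal S\ni\theta$ on which the distortion is at most $b$. For $w\in\mathcal S$, write $f_w(x_i)=\tilde f_i+e_i$, where
$$\tilde f_i=u(\langle w,\tilde x_i\rangle)-u(z_i),\qquad z_i=\langle\theta,x_i\rangle.$$
Then $\frac1n\sum_i e_i^2\le L^2b^2$.

*Step 1: empirical risk.* Let $D(s,z)=\int_z^s(u(r)-u(z))\,dr$. Since $u$ is nondecreasing and $L$-Lipschitz,
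$$\frac{(u(s)-u(z))^2}{2L}\le D(s,z)\le\frac L2(s-z)^2 .$$
Expanding the definitions gives
$$F(w)-F(\theta)+\langle w-\theta,g\rangle=\frac1n\sum_i\big[D(\langle w,\tilde x_i\rangle,z_i)-D(\langle\theta,\tilde x_i\rangle,z_i)\big]\ge\frac1{2Ln}\sum_i\tilde f_i^2-\frac{Lb^2}2 .$$
Because $f_w(x_i)^2\le2\tilde f_i^2+2e_i^2$, we obtain
$$\hat\varepsilon(w)\le4L^2b^2+4L\big(F(w)-F(\theta)+\langle w-\theta,g\rangle\big). \tag{2}$$

*Step 2: population risk.* Ordinary uniform convergence would bring back the complexity of the untrimmed features. We instead use offset symmetrization, as in Liang et al. (2015). Let $\Delta=\sup_{\mathcal S}(\varepsilon-4\hat\varepsilon)$. Taking $w=\theta$ shows that $\Delta\ge0$, so $\zeta\le4\hat\varepsilon+\Delta$ on $\mathcal S$.

Introduce an independent copy of the sample, and use $a'-4a=\frac52(a'-a)-\frac32(a'+a)$. Exchanging paired examples at random and splitting the supremum gives
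$$\mathbb E\Delta\le\mathbb E\sup_{w\in\mathcal S}\frac1n\sum_i(5\epsilon_i-3)f_w(x_i)^2 .$$
For either value of $\epsilon$, we have $(5\epsilon-3)(\tilde f+e)^2\le4\epsilon\tilde f^2+8e^2$. The map $s\mapsto(u(s)-u(z_i))^2$ is $2L$-Lipschitz. Contraction (Lemma A.1), applied conditionally on the features, therefore yields
$$\mathbb E\Delta\le8L^2b^2+8L\,\mathbb E\widetilde{\mathcal R}(\mathcal S). \tag{3}$$
Replacing one example changes $\Delta$ by at most $4/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\Delta\le\mathbb E\Delta+\sqrt{8\log(1/\delta)/n}. \tag{4}$$

*Step 3: dynamics.* We follow the Bregman argument of Boffi et al. In the variable $s=\nabla\psi(w)$, the vector field in (1) is Lipschitz, so the flow exists for all time. Since $d_\psi(\theta\|w)=\psi(\theta)+\psi^*(s)-\langle s,\theta\rangle$ and $F$ is convex,
$$\frac d{dt}d_\psi(\theta\|w)=-\langle\nabla F(w),w-\theta\rangle\le F(\theta)-F(w).$$
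Let $R=\sqrt{2\psi(\theta)/\sigma}$, and let $t$ be the first time at which $F(w)-F(\theta)\le\eta R$. The divergence starts at $\psi(\theta)$ and decreases at rate at least $\eta R$ until then. This gives the stated bound on $t$, and shows that $w(t)\in\mathcal S$. Strong convexity gives $\|w(t)-\theta\|\le R$. By (2), $\hat\varepsilon(w(t))\le4L^2b^2+8L\eta R$. Combining this with (3) and (4) proves the theorem. ∎

Taking $\tilde x_i=x_i$ and $b=0$ gives Theorem 3.1 of Boffi et al. up to constants. (The factor $L$ on our Rademacher term comes from contraction through $u$.) For other rules, both the noise and the complexity are those of the trimmed features, and the only price is the *square* of the distortion.

## 4 Discrete-time algorithms

Let $\mathcal C$ be a known convex body containing $\theta$. The projected Reflectron starts at $w_0=\arg\min_{\mathcal C}\psi$ and iterates
$$w_{t+1}=\arg\min_{w\in\mathcal C}\big\{\lambda\langle\nabla F(w_t),w\rangle+d_\psi(w\|w_t)\big\}. \tag{5}$$
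Define $M=\sup_{w\in\mathcal C,\,x\in\mathcal X}|\langle w,x\rangle|$ and
$$\mathcal R_m=\sup_{z_1,\dots,z_m\in\mathcal X}\widehat{\mathcal R}(\mathcal C;z_1,\dots,z_m),\qquad \mathcal B_n(m)=L^2\mathcal R_m^2+L\mathcal R_m\sqrt{m/n}.$$
All remaining proofs are in Appendix B.

**Theorem 4.1.** *Let the rule have distortion at most $b$ on $\mathcal C$. Suppose that, for every input, $\widetilde{\mathcal R}(\mathcal C)\le\rho$ and $\frac1n\sum_i\|\tilde x_i\|_*^2\le C^2$. If $\lambda\le\sigma/(LC^2)$, then for every $t\ge1$,*
$$\mathbb E\zeta(w_t)\le24L^2b^2+24L\rho+\frac{16L\psi(\theta)}{\lambda t}. \tag{6}$$
*With probability at least $1-\delta$, simultaneously for all $t$, $\zeta(w_t)$ is at most the right side of (6) plus*
$$\big(1+16L(M+b)\big)\sqrt{8\log(2/\delta)/n}.$$

Without trimming, we may take $b=0$ and $\rho=\mathcal R_n$. If $\|x\|_*\le C$ on $\mathcal X$, then $\mathcal R_n\le C\sqrt{2\max_{\mathcal C}\psi/(\sigma n)}$ (Kakade et al., 2008), which gives the familiar rate. We now construct better rules.

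Call $\mathcal C$ *sign-invariant* if it is closed under changing the sign of any coordinate. Write $\|z\|_\circ=\sup_{w\in\mathcal C}\langle w,z\rangle$. Let $\kappa$ be the least constant such that, for all finite families of vectors,
$$\mathbb E\Big\|\sum_i\epsilon_iz_i\Big\|_\circ\le\kappa\,\Big\|\Big(\sum_iz_i^2\Big)^{1/2}\Big\|_\circ ,$$
where squares and roots act coordinatewise.

*Winsorization at level $m$* is the rule
$$\tilde x_{ij}=\operatorname{sign}(x_{ij})\min\{|x_{ij}|,\tau_j\},$$
where $\tau_j$ is the $\lceil n/m\rceil$-th largest of $|x_{1j}|,\dots,|x_{nj}|$. At $m=n$ it changes nothing.

**Theorem 4.2 (main theorem, vectors).** *Let $\mathcal C$ be sign-invariant, let $\mathcal X$ be any compact set, and let $1\le m\le n$. Then $1\le\kappa\le\sqrt{2\log(2d)}$, and for winsorization at level $m$, Theorem 4.1 applies with*
$$b=8\mathcal R_m,\qquad \rho=4\kappa\mathcal R_m\sqrt{m/n}.$$
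*Consequently,*
$$\mathbb E\zeta(w_t)\lesssim\kappa\,\mathcal B_n(m)+\frac{L\psi(\theta)}{\lambda t}.$$

Call $\mathcal C\subset\mathbb R^{d\times d}$ *orthogonally invariant* if it is closed under left and right multiplication by orthogonal matrices. Let $a_k$ be the largest $a$ such that $a$ times a rank-$k$ orthogonal projection lies in $\mathcal C$. For each power of two $k\le d$, set
$$\mathcal C_k=\{W:\|W\|_{\rm op}\le a_k,\ \|W\|_{S_1}\le ka_k\}.$$
We run (5) on $\prod_k\mathcal C_k$, giving each block its own copy of the feature matrix. The output is the neuron whose parameter is the sum of the blocks.

**Theorem 4.3 (main theorem, matrices).** *Let $\mathcal C$ be orthogonally invariant, let $\mathcal X\subset\mathbb R^{d\times d}$ be any compact set, and let $1\le m\le n$. There is a trimming rule, computed by $O(\log(ed))$ semidefinite programs of polynomial size, for which*
$$\mathbb E\zeta(w_t)\lesssim\log^4(ed)\,\mathcal B_n(m)+\frac{L\max\psi}{\lambda t},$$
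*where the maximum is over $\prod_k\mathcal C_k$.*

The potential affects these bounds only through the optimization term. With a rescaled Euclidean potential, that term is absorbed after $md^2$ projected steps for vectors and $md^4$ for matrices (Appendix B.5). No early stopping is needed. The level $m$ can be chosen on a hold-out set of size $n$, at the cost of a constant factor and an additive $O(\log(en)/n)$ in $\mathbb E\varepsilon$ (Györfi et al., 2002, Theorem 7.1).

For the following corollaries, let $2\le q<\infty$, $1/p+1/q=1$, and $n^{-1/2}\le L\le n^{1/q}$. We use unit balls, since other radii can be absorbed into $L$. Set
$$r_n=(L^q/n)^{2/(q+2)},\qquad m=\lceil nr_n\rceil,$$
and take $\psi$, $\lambda$, and $t$ as in Appendix B.5.

**Corollary 4.1 ($\ell_p/\ell_q$ pairs with $p\le2$).** *If $\mathcal C$ and $\mathcal X$ are the unit balls of $\ell_q$ and $\ell_p$, winsorization gives $\mathbb E\zeta(w_t)\lesssim r_n$.*

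**Corollary 4.2 (sparsity within groups).** *Partition the coordinates into groups $G$. If $\mathcal C=\{w:\sum_G\|w_G\|_1^q\le1\}$ and $\mathcal X$ is its polar, winsorization gives $\mathbb E\zeta(w_t)\lesssim r_n\log(2d)$.*

**Corollary 4.3 (Schatten pairs).** *If $\mathcal C$ and $\mathcal X$ are the unit balls of $S_q$ and $S_p$, the closed-form rule (11) gives $\mathbb E\zeta(w_t)\lesssim r_n$.*

The constants do not depend on $q$ or $d$. In Corollaries 4.1 and 4.3, the untrimmed bound in high dimension is $(L^q/n)^{1/q}$. For example, at $q=4$ the rate improves from $n^{-1/4}$ to $n^{-1/3}$.

## 5 Lower bounds

A lower bound requires an activation that is not flat everywhere.

**Assumption 5.1.** For all $s\ge0$, both $u(s)-\frac12$ and $\frac12-u(-s)$ are at least $\min\{Ls/2,1/4\}$.

This holds for the sigmoid $1/(1+e^{-4Ls})$ and for $\frac12+Ls$ clipped to $[0,1]$. Let $\mathfrak M_k$ be the minimax expected excess risk from $k$ samples, over all distributions in Section 2 with $\theta\in\mathcal C$. The estimator may be improper and computationally unbounded.

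**Theorem 5.1.** *Let Assumption 5.1 hold, let $\mathcal C=-\mathcal C$, and suppose $n^{-1/2}\le LM\le1$. Then*
$$\min_{m\le n}\mathcal B_n(m)\lesssim\log^{3/2}(en)\,\max_{k\le n}\sqrt{k/n}\;\mathfrak M_k .$$

Suppose that, in this setting, some estimator has risk at most $Bk^{-\beta}$ for all $k\le n$, with $\beta\le1/2$. The maximum above is then at most $Bn^{-\beta}$. Hence the trimmed Reflectron attains $Bn^{-\beta}$, up to logarithms, in every geometry covered by Theorems 4.2 and 4.3.

For the corollaries, a direct comparison is sharper and covers the whole range of $L$.

**Theorem 5.2.** *Let Assumption 5.1 hold. In Corollaries 4.1–4.3, suppose that the dimension, the number of groups, or the matrix size, respectively, is at least $m$. Then $\mathfrak M_n\ge r_n/224$.*

The last result, an instance of the phenomenon found by Birgé and Massart (1993), shows that Corollary 4.1 fails without trimming.

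**Theorem 5.3.** *Fix $q>2$, and let $u(s)$ be $(1+s)/2$ clipped to $[0,1]$. There is $c_q>0$ such that, for all large $n$, some distribution in the setting of Corollary 4.1 has the following property. With probability at least $0.9$, for every potential and admissible step size, all sufficiently late iterates of (5) on the untrimmed features satisfy $\varepsilon(w_t)\ge c_qn^{-1/q}$.*

## 6 Conclusions and future directions

Trimming allows the Rademacher complexity in the Reflectron's guarantee to be evaluated at any smaller sample size. This gives polynomial improvements in geometries where that complexity decays polynomially but more slowly than $n^{-1/2}$. When $\mathcal R_m$ is proportional to $m^{-1/2}$, it gives no gain.

Our bound does not capture rates faster than $n^{-1/2}$, such as $d/n$ in low dimension. It would be interesting to know when those rates can be attained efficiently for activations with flat regions. A second question is whether the logarithmic factors in Theorems 4.2 and 4.3 are necessary.

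## Appendix A: Preliminary results

**Lemma A.1** (Boucheron et al., 2013, Theorems 11.6 and 6.10).

(i) *If $T\subset\mathbb R^n$ is bounded and each $\phi_i$ is $a$-Lipschitz, then $\mathbb E\sup_{s\in T}\sum_i\epsilon_i\phi_i(s_i)\le a\,\mathbb E\sup_{s\in T}\sum_i\epsilon_is_i$.*

(ii) *Let $Z$ be a convex function of independent $[0,1]$-valued variables that is $a$-Lipschitz in the Euclidean norm. Then $Z\le\mathbb EZ+a\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$.*

**Lemma A.2** (Latała and Oleszkiewicz, 1994). *In every normed space, $(\mathbb E\|\sum_i\epsilon_iz_i\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\sum_i\epsilon_iz_i\|$.*

**Lemma A.3** (Tropp, 2015, Theorems 4.1.1 and 6.1.1). *Let $G$ be a sum of independent centered $d\times d$ matrices, and let $v=\max\{\|\mathbb EGG^\top\|_{\rm op},\|\mathbb EG^\top G\|_{\rm op}\}$. If $G=\sum_i\epsilon_iZ_i$ with fixed $Z_i$, then $\mathbb E\|G\|_{\rm op}\le\sqrt{2v\log(2d)}$. If every summand has operator norm at most $a$, then*
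$$\mathbb P(\|G\|_{\rm op}\ge s)\le2d\exp\Big(-\frac{s^2/2}{v+as/3}\Big).$$

**Lemma A.4.** *For a square-integrable random matrix $G$, let $S=(\mathbb EGG^\top)^{1/2}$. Then $(\mathbb E\|G\|_{S_1}^2)^{1/2}\le\operatorname{Tr}S$.*

*Proof.* The range of $G$ lies in that of $S$ almost surely. Inverting on this range, $\|G\|_{S_1}^2\le\|S^{1/2}\|_{S_2}^2\|S^{-1/2}G\|_{S_2}^2$. The right side has expectation $(\operatorname{Tr}S)^2$. ∎

A function class *$s$-shatters* $z_1,\dots,z_N$ if there are levels $h_i$ such that, for each $\omega\in\{\pm1\}^N$, some $f$ in the class satisfies $\omega_i(f(z_i)-h_i)\ge s$ for all $i$. Let $N(s)$ be the largest such $N$.

**Lemma A.5** (Mendelson and Vershynin, 2003, Theorem 1). *There is an absolute $c_0\in(0,1]$ such that, for every class bounded by $1$ and every probability measure, the $L_2$ metric entropy at scale $s\in(0,1)$ is $\lesssim N(c_0s)\log(2/s)$. By Dudley's inequality, for every $s_0\in(0,1)$, the Rademacher average on any $m$ points is therefore*
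$$\lesssim s_0+\frac1{\sqrt m}\int_{s_0}^1\sqrt{N(c_0s)\log(2/s)}\,ds .$$

## Appendix B: Omitted proofs

### B.1 Proof of Theorem 4.1

The optimization argument is standard (Bauschke et al., 2017). The function $F$ is convex and $LC^2$-smooth, so the step size condition gives
$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\lambda^{-1}d_\psi(w'\|w).$$
For $w\in\mathcal C$, optimality in (5) gives
$$\lambda\langle\nabla F(w_t),w_{t+1}-w\rangle\le d_\psi(w\|w_t)-d_\psi(w\|w_{t+1})-d_\psi(w_{t+1}\|w_t).$$
Together with convexity, these imply
$$\lambda\big(F(w_{t+1})-F(w)\big)\le d_\psi(w\|w_t)-d_\psi(w\|w_{t+1}).$$
Taking $w=w_t$ shows that $F(w_t)$ is nonincreasing. Summing over the steps, and using $d_\psi(w\|w_0)\le\psi(w)$, we get
$$F(w_t)-F(w)\le\frac{\psi(w)}{\lambda t}\qquad(w\in\mathcal C). \tag{7}$$
Let $Z=\sup_{w\in\mathcal C}\langle w-\theta,g\rangle$. Steps 1 and 2 of the proof of Theorem 3.1, with $\mathcal S=\mathcal C$, now give
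$$\zeta(w_t)\le16L^2b^2+\frac{16L\psi(\theta)}{\lambda t}+16LZ+\Delta .$$
Condition on the features, and let $y_i'$ be independent copies of the labels. Since $g$ has conditional mean zero, symmetrization and contraction give
$$\mathbb EZ\le\mathbb E\sup_{w\in\mathcal C}\frac1n\sum_i\epsilon_i|y_i-y_i'|\langle w,\tilde x_i\rangle\le\rho .$$
With (3), this proves (6).

As a function of the labels, $Z$ is convex. Its Lipschitz constant is at most
$$\frac1n\sup_{w\in\mathcal C}\Big(\sum_i\langle w-\theta,\tilde x_i\rangle^2\Big)^{1/2}\le\frac{2(M+b)}{\sqrt n}.$$
Apply Lemma A.1(ii) and (4), each with failure probability $\delta/2$. ∎

### B.2 Proof of Theorem 4.2

By sign invariance, $\|z\|_\circ=\sup_{w\in\mathcal C}\sum_j|w_j||z_j|$, which is nondecreasing in each $|z_j|$.

*The constant $\kappa$.* Coordinatewise, $|\sum_i\epsilon_iz_i|\le Y(\sum_iz_i^2)^{1/2}$, where $Y$ is the largest magnitude among at most $d$ normalized Rademacher sums. Hence $\kappa\le\sqrt{2\log(2d)}$ by the sub-Gaussian maximal inequality. A single vector shows that $\kappa\ge1$.

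*A square function estimate.* We claim that, for all $z_1,\dots,z_m\in\mathcal X$ and every probability vector $\pi$,
$$\Big\|\Big(\sum_{l=1}^m\pi_lz_l^2\Big)^{1/2}\Big\|_\circ\le\sqrt{8m}\,\mathcal R_m. \tag{8}$$
For any $m$ points $z_l'\in\mathcal X$, Lemma A.2 in each coordinate and Jensen's inequality give
$$\Big\|\Big(\sum_l(z_l')^2\Big)^{1/2}\Big\|_\circ\le\sqrt2\,\mathbb E\Big\|\sum_l\epsilon_lz_l'\Big\|_\circ\le\sqrt2\,m\mathcal R_m .$$
List each $z_l$ exactly $\lceil m\pi_l\rceil$ times. This list has length at most $2m$. Pad it to length $2m$ with points of $\mathcal X$, and split it into two halves. Coordinatewise, $\sqrt m(\sum_l\pi_lz_l^2)^{1/2}$ is at most the sum of the square functions of the two halves. This proves (8).

Now fix $x_1,\dots,x_n$, and let $I_1,\dots,I_m$ be independent and uniform on $\{1,\dots,n\}$.

*Complexity.* Let $v_j^2=\frac1n\sum_i\tilde x_{ij}^2$. At least $n/m$ of the values $|\tilde x_{ij}|$ equal $\tau_j$, so $\tau_j^2\le mv_j^2$. The variable $Q_j=\frac1m\sum_l\tilde x_{I_lj}^2$ therefore satisfies
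$$\mathbb EQ_j=v_j^2,\qquad \mathbb EQ_j^2\le v_j^4+\frac{\tau_j^2v_j^2}m\le2v_j^4 .$$
Hölder's inequality $\mathbb EQ_j\le(\mathbb E\sqrt{Q_j})^{2/3}(\mathbb EQ_j^2)^{1/3}$ then gives $v_j\le\sqrt2\,\mathbb E\sqrt{Q_j}$. Using $|\tilde x_{ij}|\le|x_{ij}|$, Jensen's inequality, and (8),
$$\|v\|_\circ\le\sqrt2\,\mathbb E\Big\|\Big(\frac1m\sum_lx_{I_l}^2\Big)^{1/2}\Big\|_\circ\le4\sqrt m\,\mathcal R_m .$$
Thus $\widetilde{\mathcal R}(\mathcal C)\le\kappa\|v\|_\circ/\sqrt n\le4\kappa\mathcal R_m\sqrt{m/n}$.

*Distortion.* The set $A_j=\{i:|x_{ij}|>\tau_j\}$ has fewer than $n/m$ elements. Fix $w\in\mathcal C$ and put
$$\alpha_i=\sum_{j:\,i\in A_j}|w_j||x_{ij}|\ \ge\ |\langle w,x_i-\tilde x_i\rangle| .$$
Let $T_l$ be the set of coordinates $j$ such that $I_l\in A_j$ and $I_{l'}\notin A_j$ for every $l'\ne l$. The sets $T_1,\dots,T_m$ are disjoint. Define $\beta_l=\sum_{j\in T_l}|w_j||x_{I_lj}|$. By independence,
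$$\mathbb E[\beta_l\mid I_l]\ge(1-1/m)^{m-1}\alpha_{I_l}\ge\alpha_{I_l}/e .$$
Conditional Jensen gives
$$\mathbb E\sum_l\beta_l^2\ge\frac m{e^2}\cdot\frac1n\sum_i\alpha_i^2 .$$
On the other hand, for each outcome with $\beta\neq0$, set $\pi_l=\beta_l^2/\|\beta\|_2^2$. Disjointness and (8) give
$$\|\beta\|_2=\sum_l\sqrt{\pi_l}\,\beta_l\le\sum_j|w_j|\Big(\sum_l\pi_lx_{I_lj}^2\Big)^{1/2}\le\sqrt{8m}\,\mathcal R_m .$$
Hence $\frac1n\sum_i\alpha_i^2\le8e^2\mathcal R_m^2\le64\mathcal R_m^2$. ∎

### B.3 Proof of Theorem 4.3

Write $\ell=\log(ed)$. The number of blocks is $J=1+\lfloor\log_2d\rfloor\lesssim\ell$.

*The blocks.* The diagonal matrices in $\mathcal C$ form a convex set invariant under permutations and sign changes. In particular, this set is closed under shrinking entries. Every vector in $[0,1]^d$ with sum at most $k$ is a convex combination of indicators of sets of size at most $k$. Applying this to singular values shows that $\mathcal C_k\subseteq\mathcal C$.

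By shrinking entries, the $k$-th singular value of $\theta$ is at most $a_k$. The part of its singular value decomposition with indices $k,\dots,\min\{2k-1,d\}$ therefore lies in $\mathcal C_k$. These parts sum to $\theta$. The model on $\prod_k\mathcal C_k$ with features $(X,\dots,X)$ is thus well specified, and Theorem 4.1 applies to it.

*The rule.* For a tuple of matrices $A=(A_1,\dots,A_n)$, let
$$\operatorname{row}A=n^{-1/2}[A_1\ \cdots\ A_n],\qquad\operatorname{col}A=n^{-1/2}[A_1^\top\ \cdots\ A_n^\top].$$
For block $k$, minimize over all decompositions $X_i=Y_i+A_i+B_i+Z_i$ the quantity
$$\Big(\frac mn\sum_i\|Y_i\|_{S_1}^2\Big)^{1/2}+\|\operatorname{row}A\|_{S_1}+\|\operatorname{col}B\|_{S_1}+k\max\{\|\operatorname{row}Z\|_{\rm op},\|\operatorname{col}Z\|_{\rm op}\}. \tag{9}$$
This is a semidefinite program. Call its value $\nu_k$, take the minimizer of least Euclidean norm, and give block $k$ the features $\tilde X_i=X_i-Y_i$. A solution within a factor two of the optimum would serve equally well.

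Since $|\langle W,Y_i\rangle|\le a_k\|Y_i\|_{S_1}$ on $\mathcal C_k$, the distortion of block $k$ is at most $a_k\nu_k/\sqrt m$. Apply Lemma A.4 to the Rademacher sums of the $A_i$ and the $B_i^\top$, and Lemma A.3 to that of the $Z_i$. This bounds the complexity of block $k$ by $\sqrt{2\log(2d)}\,a_k\nu_k/\sqrt n$. We will prove that
$$a_k\nu_k\lesssim\ell\sqrt m\,\mathcal R_m. \tag{10}$$
Summing over blocks then gives $b\lesssim\ell^2\mathcal R_m$ and $\rho\lesssim\ell^{5/2}\mathcal R_m\sqrt{m/n}$, and the theorem follows from (6).

*Duality.* The value of (9) is an infimal convolution of four norms, so its dual norm is the maximum of their duals. Hence $\nu_k=\frac1n\sum_i\langle V_i,X_i\rangle$ for some tuple $V$ satisfying
$$\frac1n\sum_i\|V_i\|_{\rm op}^2\le m,\qquad\|\operatorname{row}V\|_{\rm op}\le1,\qquad\|\operatorname{col}V\|_{\rm op}\le1,$$
and admitting a decomposition $V=V'+V''$ with $\|\operatorname{row}V'\|_{S_1}+\|\operatorname{col}V''\|_{S_1}\le k$. We may assume $V\ne0$.

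*Subsampling the dual solution.* Put
$$h_i=\frac12+\frac{\|V_i\|_{\rm op}^2}{\frac2n\sum_{i'}\|V_{i'}\|_{\rm op}^2}.$$
These numbers have mean $1$, are at least $1/2$, and satisfy $\|V_i\|_{\rm op}^2\le2mh_i$. Draw $I_1,\dots,I_m$ independently with $\mathbb P(I_l=i)=h_i/n$, and set
$$G=\sum_{l=1}^m\frac{\epsilon_lV_{I_l}}{\sqrt{mh_{I_l}}},\qquad H=\sum_{l=1}^m\frac{\epsilon_lX_{I_l}}{\sqrt{mh_{I_l}}}.$$
Then $\mathbb E\langle G,H\rangle=\nu_k$.

The summands of $G$ are independent and centered, with operator norm at most $\sqrt2$. Moreover, $\mathbb EGG^\top=\frac1n\sum_iV_iV_i^\top\preceq I$, and likewise $\mathbb EG^\top G\preceq I$. Integrating the tail bound in Lemma A.3 gives $(\mathbb E\|G\|_{\rm op}^2)^{1/2}\lesssim\ell$.

Split $G=G'+G''$ according to $V=V'+V''$. Lemma A.4, applied to $G'$ and to the transpose of $G''$, gives $(\mathbb E\|G\|_{S_1}^2)^{1/2}\le k$. Therefore $\gamma=\max\{\|G\|_{\rm op},\|G\|_{S_1}/k\}$ satisfies $(\mathbb E\gamma^2)^{1/2}\lesssim\ell$.

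Conditionally on the indices, Lemma A.2 and contraction with $h_i^{-1/2}\le\sqrt2$ give $(\mathbb E_\epsilon\|H\|_\circ^2)^{1/2}\le2\sqrt m\,\mathcal R_m$. Since $a_kG\in\gamma\,\mathcal C_k\subseteq\gamma\,\mathcal C$, Cauchy–Schwarz yields
$$a_k\nu_k\le\mathbb E\big[\gamma\|H\|_\circ\big]\lesssim\ell\sqrt m\,\mathcal R_m .$$
This is (10). ∎

### B.4 Proofs of Corollaries 4.1–4.3

The range of $L$ ensures that $1\le nr_n\le n$. Also $L^2(nr_n)^{-2/q}=r_n$. Hence $m\le n$ and
$$r_n/2\le L^2m^{-2/q}\le r_n,\qquad r_n\le m/n\le2r_n .$$
In particular, $L^2m^{-2/q}+Lm^{-1/q}\sqrt{m/n}\le3r_n$.

*Corollaries 4.1 and 4.2.* Here $\|z\|_\circ^p=\sum_G\|z_G\|_\infty^p$, with singleton groups in Corollary 4.1. Since $p\le2$,
$$\Big\|\Big(\sum_lz_l^2\Big)^{1/2}\Big\|_\circ^p\le\sum_l\|z_l\|_\circ^p .$$
Thus $\mathcal R_m\le\kappa m^{-1/q}$, and Theorem 4.2 gives risk $\lesssim\kappa^2r_n$. For singleton groups, $\kappa=1$ by Jensen's inequality. ∎

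*Corollary 4.3.* Write the singular value decompositions as $X_i=\sum_ls_{il}\,\phi_{il}\chi_{il}^\top$, with $s_{il}>0$, and put
$$P=\frac1n\sum_{i,l}s_{il}^p\,\phi_{il}\phi_{il}^\top .$$
Then $\operatorname{Tr}P\le1$. Every $\phi_{il}$ lies in the range of $P$, and we take functions of $P$ on that range. With $\Gamma(a)=(1-a^{-2/q})_+$, define
$$\tilde X_i=\sum_ls_{il}\,\Gamma\big(mP/s_{il}^p\big)\,\phi_{il}\chi_{il}^\top. \tag{11}$$

Let $(\mu_j,e_j)$ be the eigenpairs of $P$ with $\mu_j>0$. Since $0\le\Gamma\le1$ and $\Gamma$ vanishes on $(0,1]$,
$$\frac1n\sum_i\|\tilde X_i^\top e_j\|_2^2\le(m\mu_j)^{2/p-1}\,\frac1n\sum_{i,l}s_{il}^p\langle e_j,\phi_{il}\rangle^2=m^{2/p-1}\mu_j^{2/p}.$$
Let $H=n^{-1/2}\sum_i\epsilon_i\tilde X_i$. Concavity of $a\mapsto a^{p/2}$ gives
$$\mathbb E\|H\|_{S_p}^p\le\sum_j\big(\mathbb E\|H^\top e_j\|_2^2\big)^{p/2}\le m^{1-p/2}.$$
We may therefore take $\rho=m^{-1/q}\sqrt{m/n}$.

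For the distortion we use imaginary powers, as in complex interpolation. If $T$ is a Cauchy variable of scale $1/q$, then
$$1-\Gamma(a)=a^{-1/q}e^{-|\log a|/q}=\mathbb E\,a^{-1/q+\mathrm iT}.$$
Because $1+p/q=p$, it follows that
$$|\langle W,X_i-\tilde X_i\rangle|\le m^{-1/q}\,\mathbb E\sum_ls_{il}^p\,\big\|W^\top P^{-1/q+\mathrm iT}\phi_{il}\big\|_2 .$$
Square this, apply Cauchy–Schwarz with $\sum_ls_{il}^p\le1$, and average over $i$. The imaginary powers commute with $P$ and cancel, leaving
$$\frac1n\sum_i\langle W,X_i-\tilde X_i\rangle^2\le m^{-2/q}\operatorname{Tr}\big(P^{1-2/q}WW^\top\big)\le m^{-2/q}\|W\|_{S_q}^2 .$$
The last step is Hölder's inequality for traces. Thus we may take $b=m^{-1/q}$, and Theorem 4.1 completes the proof. ∎

### B.5 Iteration counts

Suppose that the constraint set lies in $\mathbb R^D$ and contains an orthonormal basis for some Euclidean norm. Take $\psi=\frac12\|\cdot\|^2$ in that norm. Summing over the basis shows that $C^2=D(M+b)^2$ is admissible in Theorem 4.1. Set $\lambda=1/(LC^2)$.

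For symmetric $\mathcal C$, repeating one point $m$ times and using Lemma A.2 gives $M\le\sqrt{2m}\,\mathcal R_m$. Passing to blocks multiplies $M$ by at most $J$, and in Corollary 4.3 we have $M=1$. For all three rules, the stated distortion bounds therefore satisfy $M\lesssim\sqrt m\,b$. The last term of (6) is then $\lesssim L^2b^2$ as soon as $t\ge mD\max\psi$.

- For sign-invariant $\mathcal C$, use the basis $(\max_{w\in\mathcal C}|w_j|)e_j$. Then $D=d$ and $\max\psi\le d/2$.
- For Theorem 4.3, use the matrices $a_ke_ie_j^\top$ in block $k$. Then $D=Jd^2\le d^3$ and $\max\psi\le\frac12\sum_kk\le d$.
- For Corollary 4.3, use the matrices $e_ie_j^\top$. Then $D=d^2$ and $\max\psi\le d/2$.

### B.6 Proofs of Theorems 5.1 and 5.2

We begin with a standard application of Assouad's method.

**Lemma B.1.** *Under Assumption 5.1, suppose that $z_1,\dots,z_N\in\mathcal X$ satisfy $\{(L\langle w,z_i\rangle)_{i\le N}:w\in\mathcal C\}\supseteq[-s,s]^N$. Then*
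$$\mathfrak M_k\ge\tfrac1{112}\min\{s^2,N/k,1\}.$$

*Proof.* Let $\alpha=\frac14\min\{s,\sqrt{N/k},1\}$. By Assumption 5.1 and continuity, for each $\omega\in\{\pm1\}^N$ there is $\theta\in\mathcal C$ with $u(\langle\theta,z_i\rangle)=\frac12+\alpha\omega_i$ for all $i$. Take $x$ uniform on the $z_i$, and take Bernoulli labels.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $16k\alpha^2/N\le1$. By Pinsker's inequality, for uniform $\omega$, any guess of $\omega_i$ is wrong with probability at least $(1-2^{-1/2})/2>1/7$. Guess by thresholding the prediction at $\frac12$. Each wrong guess contributes at least $\alpha^2/N$ to the excess risk, so the Bayes risk is at least $\alpha^2/7$. ∎

*Proof of Theorem 5.2.* Take $m$ coordinate vectors from distinct groups, or $m$ diagonal matrix units. Lemma B.1 applies with $N=m$, $s=Lm^{-1/q}$, and $k=n$. By the first display of Appendix B.4, $\min\{s^2,m/n,1\}\ge r_n/2$. ∎

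*Proof of Theorem 5.1.* The class $\{x\mapsto L\langle w,x\rangle:w\in\mathcal C\}$ is bounded by $1$. Suppose it $s$-shatters $N$ points, with parameters $w_\omega$. The parameters $(w_\omega-w_{-\omega})/2\in\mathcal C$ shatter the same points with all levels zero. The image of $\mathcal C$ on these points thus has support function at least $s\|\cdot\|_1$. Being closed and convex, it contains $[-s,s]^N$.

Set $\mu=112\max_{k\le n}\sqrt{k/n}\,\mathfrak M_k$. Lemma B.1 gives
$$\min\{s^2,N(s)/k\}\le\mu\sqrt{n/k}\qquad(s\le1,\ k\le n). \tag{12}$$
One point is $LM$-shattered and $(LM)^2\ge1/n$, so $\mu\ge1/n$.

Let $\sqrt\mu<s\le1$ and $N(s)\ge1$. Taking $k=n$ in (12) gives $N(s)\le n\mu<ns^2$. Hence $k=\lfloor N(s)/s^2\rfloor$ lies in $\{1,\dots,n\}$, and it is at least $N(s)/(2s^2)$. For this $k$, (12) gives $s^2\le\mu\sqrt{2ns^2/N(s)}$. That is,
$$N(s)\le2n\mu^2/s^2\qquad(\sqrt\mu<s\le1).$$

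Put $\Lambda=\log^{3/2}(en)$. If $\mu\Lambda\ge c_0^2$, the theorem follows from $\mathcal B_n(m)\le2$. Otherwise, apply Lemma A.5 with $s_0=\sqrt\mu/c_0\in[n^{-1/2},1)$ to obtain
$$L\mathcal R_m\lesssim\sqrt\mu+\mu\Lambda\sqrt{n/m}.$$
Choose $m=\lceil n\mu\Lambda\rceil\le\min\{n,2n\mu\Lambda\}$. Then $L\mathcal R_m$ and $\sqrt{m/n}$ are both $\lesssim\sqrt{\mu\Lambda}$, so $\mathcal B_n(m)\lesssim\mu\Lambda$. ∎

### B.7 Proof of Theorem 5.3

Set
$$a=n^{-1/q},\qquad c=1-(1-2^{-q})^{1/q},\qquad\alpha=\sqrt{ca/8},\qquad N=10n^2 .$$
In $\mathbb R^{N+1}$, let $\theta=e_0$ and $x=\alpha e_0+\frac12e_j$, with $j$ uniform on $\{1,\dots,N\}$. Use Bernoulli labels, and write $Y_i=2y_i-1$, so that $\mathbb EY_i=\alpha$. For $v\in\mathcal C$,
$$4F(v)=\frac1n\sum_i\big(\langle v,x_i\rangle^2-2Y_i\langle v,x_i\rangle\big).$$
With probability at least $1-\frac1{20}-\frac1{n\alpha^2}$, the sampled indices $j_1,\dots,j_n$ are distinct and $|\frac1n\sum_iY_i|\le2\alpha$. This probability exceeds $0.9$ for large $n$. We work on this event.

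The point $v^\circ=a\sum_iY_ie_{j_i}$ lies in $\mathcal C$ and has $4F(v^\circ)=a^2/4-a$. If $v\in\mathcal C$ has $v_0\ge\frac12$, its remaining coordinates have $\ell_q$ norm at most $1-c$. Hölder's inequality then gives
$$4F(v)\ge-4\alpha^2-a(1-c)=-a+ca/2 .$$
This exceeds $4F(v^\circ)$ once $a<2c$. By (7), every sufficiently late iterate $v$ therefore has $v_0<\frac12$.

Since $\frac1N\sum_{j\ge1}|v_j|\le N^{-1/q}\le\alpha/2$ for large $n$, Jensen's inequality gives
$$\varepsilon(v)=\frac14\,\mathbb E\Big(\alpha(1-v_0)-\frac{v_j}2\Big)^2\ge\frac{\alpha^2}{64}=\frac c{512}\,n^{-1/q}.\qquad∎$$
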